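\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tp}{^{\top}}
\newcommand{\loc}{^{\mathrm{loc}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sat}{sat}

\title{Statistical Linearization Is Asymptotically Exact for\\ Input-Constrained LQG Control with Incoherent Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
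\maketitle

\begin{abstract}
We study state feedback control of a linear system with Gaussian noise, quadratic cost, and a hard bound on each input. We introduce a self-consistent statistical linearization, made up of single-actuator problems and a linear loop, and show that it always has a solution. We then prove that it becomes exact as the \emph{coherence} of the actuators tends to zero. Coherence is a deterministic measure of the interaction between individual pairs of actuators, and it can be small when the total interaction is strong. For fixed horizon and conditioning, the linearization yields the optimal cost over all causal policies, the distribution of each actuator's optimal input, and a near-optimal control move. The error per actuator vanishes with the coherence, uniformly in the dimensions and in the state. The move is that of a deterministic predictive controller with a separable convex penalty. The system matrices need not be random. For uniformly Schur stable systems, the resulting Model Predictive Control and Rolling Horizon Control policies approach the optimal average cost per dimension when first the coherence tends to zero and then the horizon grows.
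\end{abstract}

\section{Introduction}

Stochastic Model Predictive Control (MPC) calls for an optimization over feedback policies at every step. If the system is linear, the cost quadratic and the inputs free, the Riccati equation solves this problem. Once the inputs are bounded no comparable description of the solution is available, and designers work with a restricted class of policies.

Hokayem, Chatterjee and Lygeros~\cite{HCL} proposed policies that are affine in saturated noise measurements. These respect the bounds and lead to a quadratic program in which the nonlinearity enters only through two moment matrices, $\Lambda_1$ and $\Lambda_2$. The idea was extended to richer function spaces, marginally stable plants and output feedback~\cite{CHL,Ramponi,Output}; see~\cite{Karam} for a recent alternative. Such designs are suboptimal in general, and they leave the optimum itself unknown.

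We ask three questions. (i) Is there a broad class of coupled systems for which the optimal cost over \emph{all} policies is determined by such moments of single-actuator nonlinearities? (ii) What does the optimal controller look like in that class? (iii) Is near-optimality preserved by MPC and by Rolling Horizon Control (RHC)?

Existing results give partial information. Semidefinite programming provides lower bounds on the optimal cost~\cite{WangBoyd}. Nominal MPC is accurate for smooth problems with small noise~\cite{Messerer}. Stochastic MPC is near-optimal for long horizons when its multistage subproblem is solved exactly~\cite{Shin}. Sampling methods approximate such subproblems numerically~\cite{ZhangJaillet}, without describing their solution. Statistical linearization replaces a saturation by an equivalent gain, and has long been used in design~\cite{Booton,Wonham,Gokcek}. It treats the signal entering the saturation as Gaussian, which in closed loop is an approximation.

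The closest exact descriptions come from statistical physics and high-dimensional estimation. Urbani~\cite{Urbani} uses physics methods to reduce a control problem with random couplings and unconstrained inputs to one of low dimension. Rigorous formulas are known for static convex problems with Gaussian or rotationally invariant matrices~\cite{Gerbelot,MatrixCGMT}. Message passing iterations~\cite{Bolthausen,MaPing,VAMP} have also been analyzed for semirandom and certain deterministic matrices~\cite{Dudeja,Gorini}. These rigorous results concern static problems, without causality constraints.

Our main result, Theorem~\ref{t:main}, answers (i) and (ii) for Gaussian noise, fixed horizon and conditioning, and small coherence. It has three features. First, the benchmark is the true optimum: we prove matching upper and lower bounds. Second, the hypothesis is a deterministic property of the given system, and the estimate is uniform in the state. It covers inhomogeneous networks of high degree and large girth, high-dimensional lattices, and random input matrices that need not be Gaussian. Third, the coupling between actuators need not be a small perturbation. It changes the answer at leading order, as \S\ref{s:num} shows. Question (iii) is answered for uniformly Schur stable systems. We give no rate of convergence in the coherence, and no complexity bound for solving the self-consistency equations.

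Several ideas are borrowed. The self-consistency equations are causal analogues of the coherent potential approximation~\cite{Soven} and of the adaptive TAP equations~\cite{Opper}. The scaling in our lattice example is that of~\cite{Metzner}. The iteration used in the proof has the form of orthogonal message passing~\cite{MaPing,VAMP}, started at stationarity in the spirit of~\cite{Bolthausen}. We analyze it by Gaussian calculus~\cite{SChatterjee,NP} in the \emph{plant noise}, which is why the matrices need not be random. Lemma~\ref{l:chain} is a form of freeness over the diagonal, a property known for permutation invariant random matrices~\cite{Au}.

Section~\ref{s:ps} states the problem and defines coherence. Section~\ref{s:sol} contains the main theorem, its proof and examples. The MPC and RHC implementations are treated in \S\ref{s:stab}. A numerical example follows in \S\ref{s:num}, and conclusions in \S\ref{s:con}.

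\subsection*{Notation}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\preceq$ for the semidefinite order. The quadratic Wasserstein distance between the laws of $a$ and $b$ is $d_W(a,b)$. The number of actuators is $m$, and for random vectors we set $\langle a,b\rangle_m:=\frac1m\EE[a\tp b]$ and $\|a\|_m^2:=\langle a,a\rangle_m$. Constants $C$ may change from line to line. They never depend on the dimensions or on the state.

\section{Problem Statement}\label{s:ps}

Consider the system
\begin{equation}\label{e:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\R^n,\quad u_t\in[-U,U]^m,
\end{equation}
where the $w_t$ are i.i.d.\ $\mathcal N(0,\Sigma)$ and the state is observed. Fix a horizon $N$ and the initial state $x_0=x$. A policy $u=(u_0,\dots,u_{N-1})$ is \emph{admissible} if each $u_t$ obeys the bounds and is measurable with respect to $\mathcal F_t:=\sigma(w_0,\dots,w_{t-1})$. For $Q_t\succeq0$ and $R_t\succ0$ let
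\[
J(x,u):=\EE\Bigl[\sum_{t=0}^{N-1}\bigl(x_t\tp Q_tx_t+u_t\tp R_tu_t\bigr)+x_N\tp Q_Nx_N\Bigr],\qquad V(x):=\min_{u\text{ admissible}}J(x,u).
\]
By strong convexity there is a unique minimizer $u^*$. We write $u_{[i]}\in\R^N$ for the input sequence of actuator $i$.

We now put the cost in compact form. The noise-free cost from time $s$, with initial state $x$ and inputs $v=(v_s,\dots,v_{N-1})$, is a quadratic
\[
c_s(x,v)=v\tp H_sv+2v\tp L_sx+c_s(x,0).
\]
A policy is determined by its \emph{plan} $\EE u$ and its \emph{revisions}
\[
\delta^s:=\bigl(\EE[u_t\mid\mathcal F_s]-\EE[u_t\mid\mathcal F_{s-1}]\bigr)_{t=s}^{N-1},\qquad s=1,\dots,N-1.
\]
The corresponding revisions of the state start from $w_{s-1}$ at time $s$ and follow the noise-free dynamics with input $\delta^s$. Martingale differences are orthogonal, so
\begin{equation}\label{e:split}
J(x,u)=c_0(x,\EE u)+\Phi(\delta)+c_w,\qquad \Phi(\delta):=\EE\bigl[\delta\tp H\delta+2g\tp\delta\bigr].
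\end{equation}
Here $\delta:=(\delta^s)_s$, $H:=\diag(H_1,\dots,H_{N-1})$, $g:=(L_sw_{s-1})_s$, and $c_w:=\sum_{s=1}^N\EE c_s(w_{s-1},0)$. Let $\Omega:=\Cov(g)$.

\begin{assumption}[Conditioning]\label{a:cond}
For some $\kappa\ge1$ we have $\kappa^{-1}I\preceq H_s\preceq\kappa I$ for $0\le s<N$, $\|\Omega\|\le\kappa$, and $U\le\kappa$.
\end{assumption}

Group the coordinates by actuator: $\delta=(\delta_1,\dots,\delta_m)$, where $\delta_i\in\R^q$ is indexed by the $q=N(N-1)/2$ pairs $(s,t)$ with $1\le s\le t<N$. Then
\[
u_{[i]}=\EE u_{[i]}+\T\delta_i,\qquad (\T p)_t:=\sum_{1\le s\le t}p^{s,t}.
\]
The coordinates with a given $s$ form \emph{layer} $s$. A matrix is \emph{layered} if it does not couple different layers. Both $H$ and $\Omega$ are layered.

An $mq\times mq$ matrix $X$ consists of $q\times q$ blocks $X_{ij}$. It is \emph{local} if $X_{ij}=0$ for $i\ne j$. We write $X\loc:=\diag(X_{ii})$ and $X^\circ:=X-X\loc$. The \emph{components} of $X$ are the $m\times m$ matrices $X^{ab}:=((X_{ij})_{ab})_{ij}$.

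\begin{defn}\label{d:coh}
Let $\mathcal C$ consist of the components of $H/\kappa$ and $\Omega/\kappa$, together with all diagonal $m\times m$ matrices with entries in $[-1,1]$. The \emph{coherence} of the problem is
\[
\chi:=\sum_{k\ge1}2^{-k}\sup_{X_1,\dots,X_k\in\mathcal C}\ \frac1m\sum_{i\ne j}(X_1\cdots X_k)_{ij}^4 .
\]
\end{defn}

Each product has norm at most one. Hence the inner average is at most the square of the largest off-diagonal entry, and $\chi\le1$. The coherence does not depend on the state or on the input bound.

\begin{remark}
With squares in place of fourth powers, a small value would mean that the actuators are almost decoupled. With fourth powers, an actuator may have $d$ couplings of size $d^{-1/2}$, whose combined effect is of order one. Products are included because two actuators also interact through the others. The diagonal factors allow for the varying degrees to which those others saturate.
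\end{remark}

\section{Solution under Bounded Inputs and Low Coherence}\label{s:sol}

We first describe a single actuator. Let $K\succ0$ and $S\succeq0$ be layered $q\times q$ matrices. Let $z\sim\mathcal N(0,I_q)$ and define the \emph{command} $Y:=S^{1/2}z$. A \emph{scalar policy} is a random vector $\upsilon=(\upsilon_t)_{0\le t<N}$ in $[-U,U]^N$ such that $\upsilon_t$ depends only on $z^1,\dots,z^t$. Its revisions $\delta\in\R^q$ are defined as above. Define the convex penalty
\begin{equation}\label{e:beta}
\beta(\nu;K,S):=\min\bigl\{\EE[\delta\tp K\delta-2Y\tp\delta]\ :\ \EE\upsilon=\nu\bigr\},\qquad \nu\in[-U,U]^N.
\end{equation}

Now give each actuator a pair $(K_i,S_i)$ with $\kappa^{-1}I\preceq K_i\preceq\kappa I$, and consider the deterministic predictive control problem
\begin{equation}\label{e:mpc}
\mu:=\operatorname*{arg\,min}_{\nu\in[-U,U]^{mN}}\ c_0(x,\nu)+\sum_{i=1}^m\beta(\nu_{[i]};K_i,S_i).
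\end{equation}
This amounts to minimizing a strongly convex quadratic over $m$ scalar policies, which range over a fixed closed convex subset of $L^2$. The minimizers $\upsilon_1,\dots,\upsilon_m$ are therefore unique, and continuous in $L^2$ as functions of $x$ and the parameters. Conditioning a scalar policy on its command preserves its mean and does not increase its cost. So, with $Y_i\sim\mathcal N(0,S_i)$,
\[
\upsilon_i=\mu_{[i]}+\T\varphi_i(Y_i)
\]
for a bounded function $\varphi_i$ whose layers are martingale differences. Put
\[
\Lambda_{1,i}:=\EE[\varphi_i(Y_i)\varphi_i(Y_i)\tp],\qquad \Lambda_{2,i}:=\EE[\varphi_i(Y_i)Y_i\tp].
\]
These matrices are layered. An \emph{equivalent gain} is a symmetric layered matrix $G_i$ with
\[
0\preceq G_i\preceq K_i^{-1},\qquad G_iS_i=\Lambda_{2,i}.
\]
The \emph{distortion} $\rho_i(y):=\varphi_i(y)-G_iy$ is then uncorrelated with the command. Its covariance $D_i=\Lambda_{1,i}-G_iS_iG_i$ does not depend on the choice of $G_i$, and $\tr D_i\le NU^2$.

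\begin{lemma}\label{l:one}
Let $\lambda:=\frac12\nabla_\nu c_0(x,\mu)$. For each $i$ the following hold.
\begin{itemize}
\item[(a)] Put $\pi:=\lambda_{[i]}+\T(K_i\varphi_i(Y_i)-Y_i)$. Almost surely, $\upsilon_i$ minimizes $\pi\tp v$ over $v\in[-U,U]^N$.
\item[(b)] If $Y,Y^*\sim\mathcal N(0,S_i)$ and the pairs $(Y^s,Y^{*s})$ are independent over $s$, then $\EE|\varphi_i(Y)-\varphi_i(Y^*)|^2\le\kappa^2\EE|Y-Y^*|^2$.
\item[(c)] An equivalent gain exists.
\end{itemize}
\end{lemma}

\begin{proof}
We drop the index $i$.

(a) The layers of $K\varphi(Y)-Y$ are martingale differences, so the derivative of the objective in an adapted direction $h$ is $2\EE[\pi\tp h]$. Since $\pi$ is adapted and the constraint is pointwise, first-order optimality is equivalent to (a).

(b) Let $\upsilon^*,\pi^*$ correspond to $Y^*$, and put $d:=\varphi(Y)-\varphi(Y^*)$. By (a) and orthogonality of the layers,
\[
0\ge\EE[(\pi-\pi^*)\tp(\upsilon-\upsilon^*)]=\EE[d\tp Kd]-\EE[(Y-Y^*)\tp d].
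\]
Now use $K\succeq\kappa^{-1}I$ and the Cauchy--Schwarz inequality.

(c) Suppose first that $S\succ0$. Fix $s$, and let $\bar\nu$ and $\bar\pi$ be the conditional means of $(\upsilon_t)_{t\ge s}$ and $(\pi_t)_{t\ge s}$ given the layers before $s$. Let $b(\nu')$ be the least cost in \eqref{e:beta} of the layers after $s$, among continuations $(\upsilon_t)_{t\ge s}$ whose conditional mean at time $s$ is $\nu'$. This is a convex function, equal to $+\infty$ outside the cube. Given the layers up to $s$, (a) is the optimality condition for minimizing
\[
d\tp K^sd+2(\bar\pi-Y^s)\tp d+b(\bar\nu+d)
\]
jointly over $d$ and the continuation. Hence $\varphi^s(Y)$ is the minimizing $d$. As a function of $Y^s$ it is the gradient of the conjugate of a $K^s$-strongly convex function. It is thus Lipschitz, with a symmetric Jacobian between $0$ and $(K^s)^{-1}$. Take layer $s$ of $G$ to be the expected Jacobian. Gaussian integration by parts gives $GS=\Lambda_2$. For singular $S$, apply this to $S+\eps I$ and take a limit point as $\eps\to0$.
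\end{proof}

Next we connect the linearized actuators to the plant. From now on $K,S,G,D$ denote the local matrices with blocks $K_i,S_i,G_i,D_i$. For a distortion vector $r$ consider the linear loop
\begin{equation}\label{e:loop}
v=Gy+r,\qquad y=(K-H)v-g.
\end{equation}
Let $W:=I+G^{1/2}(H-K)G^{1/2}$. Since $G^{1/2}KG^{1/2}\preceq I$ and $\kappa^{-2}K\preceq H\preceq\kappa^2K$, we have $\kappa^{-2}I\preceq W\preceq\kappa^2I$. Define the layered matrices
\[
P:=G^{1/2}W^{-1}G^{1/2},\qquad Z:=I-(H-K)P,\qquad M:=Z(K-H).
\]
Then $Z=(I+(H-K)G)^{-1}$, $GZ=P$, and $M$ is symmetric. The unique solution of \eqref{e:loop} is
\begin{equation}\label{e:loopsol}
y=Mr-Zg,\qquad v=Z\tp r-Pg.
\end{equation}
If $r$ has covariance $D$ and is uncorrelated with $g$, then $y$ has covariance $MDM+Z\Omega Z\tp$. As $\|Z\|\le2\kappa^4$ and $\|M\|\le2\kappa^5$, this matrix has norm at most $\bar\sigma:=8N\kappa^{12}$.

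The \emph{self-consistency equations} are
\begin{equation}\label{e:sc}
M_{ii}=0,\qquad S_i=(MDM+Z\Omega Z\tp)_{ii},\qquad i=1,\dots,m.
\end{equation}
The first says that no actuator's command contains an echo of its own distortion. The second says that the command has the covariance for which the actuator was designed.

\begin{defn}
A \emph{linearization at $x$} is a triple $(K,S,G)$ as above, with $S\preceq\bar\sigma I$ and with each $G_i$ an equivalent gain. Its \emph{residual} $\eta\ge0$ and its \emph{predicted cost} $\widehat V$ are given by
\begin{align*}
m\eta^2&:=\|M\loc\|_F^2+\|S-(MDM+Z\Omega Z\tp)\loc\|_F^2,\\
\widehat V&:=c_0(x,\mu)+c_w+\sum_{i=1}^m\tr(K_i\Lambda_{1,i}-\Lambda_{2,i})-\tr(P\Omega).
\end{align*}
\end{defn}

\begin{proposition}\label{p:exist}
Under Assumption~\ref{a:cond}, at every $x$ there is a linearization with $\eta=0$. It can be chosen as a Borel function of $x$.
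\end{proposition}

\begin{proof}
Consider the compact convex set of symmetric, local, layered triples $(K,S,\Theta)$ with $\kappa^{-1}I\preceq K\preceq\kappa I$, $0\preceq S\preceq\bar\sigma I$ and $0\preceq\Theta\preceq I$. Put $G:=K^{-1/2}\Theta K^{-1/2}$ and form $P,Z,M$. We define a new triple $(K',S',\Theta')$.

Let $\Theta'$ range over the matrices $K^{1/2}G'K^{1/2}$, where $G'$ is any choice of equivalent gains for $(K,S)$. This correspondence has nonempty compact convex values and a closed graph. It follows that $D$ is continuous in $(K,S)$. Put $S':=(MDM+Z\Omega Z\tp)\loc$.

For each $i$, let $\tilde G,\tilde P,\tilde M$ be obtained by replacing $G_i$ with $0$, and put $K_i':=(H-H\tilde PH)_{ii}$. If $e$ is supported in block $i$, then
\[
e_i\tp K_i'e_i=\min_\zeta\Bigl\{(e+\tilde G^{1/2}\zeta)\tp H(e+\tilde G^{1/2}\zeta)+\zeta\tp(I-\tilde G^{1/2}K\tilde G^{1/2})\zeta\Bigr\}.
\]
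Block $i$ of $\tilde G^{1/2}\zeta$ vanishes, so $\kappa^{-1}I\preceq K_i'\preceq\kappa I$.

Kakutani's theorem gives a fixed point. There $G$ consists of equivalent gains, the second equation in \eqref{e:sc} holds, and $\tilde M_{ii}=K_i-K_i'=0$. For $e$ as above, $y:=\tilde Me$ solves $y=(K-H)(\tilde Gy+e)$ and has $y_i=0$. So it solves the same equation with $G$ in place of $\tilde G$. Hence $Me=y$ and $M_{ii}=0$.

Finally, the set of $(x,K,S,G)$ describing linearizations with $\eta=0$ is closed and has nonempty compact sections over $x$. It therefore has a Borel selection.
\end{proof}

\begin{theorem}\label{t:main}
For all $N$ and $\kappa$ there is a nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\downarrow0$, that has the following property. Take any system \eqref{e:sys} with Gaussian noise that satisfies Assumption~\ref{a:cond}, with any $n$ and $m$, and let $\chi$ be its coherence. Take any state $x$ and any linearization at $x$, and put $\bar\omega:=\omega(\chi+\eta)$. Then:
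\begin{itemize}
\item[(i)] $|V(x)-\widehat V|\le m\bar\omega$;
\item[(ii)] some admissible policy $u$ with $\EE u=\mu$, and hence with first move $u_0=\mu_0$, has $J(x,u)\le V(x)+m\bar\omega$;
\item[(iii)] the optimal policy satisfies $\sum_{i=1}^md_W(u^*_{[i]},\upsilon_i)^2\le m\bar\omega$.
\end{itemize}
\end{theorem}

\begin{remark}
As in~\cite{HCL}, the nonlinearities enter the cost only through $\Lambda_1$ and $\Lambda_2$. Here they act on internal commands instead of noise components, and their shapes are determined by \eqref{e:beta} and \eqref{e:sc}. Problem \eqref{e:beta} is a dynamic program of dimension less than $N$, whatever $n$ and $m$ are. The parameters $(K_i,S_i)$ depend on $x$ in general.
\end{remark}

For $N=1$ there are no revisions and the theorem is trivial. The next two subsections prove it for $N\ge2$.

\subsection{Gaussian Commands}\label{s:clt}

We need three standard facts~\cite{NP,Pisier}. Let $\gamma,\tilde\gamma$ be independent standard Gaussian vectors, let $\gamma':=t\gamma+\sqrt{1-t^2}\,\tilde\gamma$, and let $a,b$ be Lipschitz functions. Then
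\begin{gather}
\Cov(a(\gamma),b(\gamma))=\int_0^1\EE\bigl[\nabla a(\gamma)\tp\nabla b(\gamma')\bigr]\,dt,\label{e:cov}\\
\EE|a-\EE a|^4\le C\,\EE|\nabla a|^4,\qquad \mathbb P(a>\EE a+\theta)\le e^{-\theta^2/(2\operatorname{Lip}(a)^2)}\quad(\theta>0).\label{e:poinc}
\end{gather}

Throughout this subsection we consider a sequence of problems with fixed $N,\kappa$ and with $\chi\to0$. The sequence index is suppressed, and all limits are taken along the sequence. The block size $q$ may be any fixed integer. A possibly random matrix $X$ is called
\begin{itemize}
\item \emph{bounded} if $\|X\|\le C$ surely, along the whole sequence;
\item \emph{negligible} if $\EE\|X\|_F^2=o(m)$;
\item \emph{diffuse} if it is bounded and $\EE\sum_{i,j}\|X_{ij}\|_F^4=o(m)$.
\end{itemize}
The product of a bounded and a negligible matrix is negligible. A bounded negligible matrix is diffuse. Diffuseness is preserved by sums, transposition, and multiplication by bounded local matrices. By Cauchy--Schwarz, the local part of a diffuse matrix is negligible, and so is the entrywise product of a diffuse and a bounded matrix.

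Let $\mathcal A$ be the class of bounded deterministic matrices with the following property. For each $\eps>0$, every component is within $\eps$ in norm of a linear combination of products of elements of $\mathcal C$, where the number of terms, their lengths and their coefficients are bounded along the sequence. The class $\mathcal A$ is an algebra closed under transposition. It contains $H$, $\Omega$ and all bounded deterministic local matrices. By the Neumann series it contains $W^{-1}$, and hence $P$, $Z$ and $M$. Since $\chi\to0$,
\begin{equation}\label{e:alg}
X\in\mathcal A\quad\Longrightarrow\quad X^\circ\in\mathcal A\text{ and }X^\circ\text{ is diffuse}.
\end{equation}

A local matrix $\Delta$ is \emph{regular} if it is a bounded $C^1$ function of a standard Gaussian vector and is $C$-Lipschitz in Frobenius norm. Products of regular matrices are regular. A \emph{chain} of length $k\ge1$ is a product
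\[
\Gamma=\Delta_1X_1\Delta_2\cdots X_{k-1}\Delta_k,
\]
where the $\Delta_r$ are regular with mean zero and the $X_r\in\mathcal A$ are diffuse. The $\Delta_r$ may be dependent.

\begin{lemma}\label{l:chain}
Let $\Gamma,\Gamma_1,\Gamma_2$ be chains.
\begin{itemize}
\item[(a)] $\EE\Gamma$ is negligible.
\item[(b)] If $X,X'\in\mathcal A$ and at least one of them is diffuse, then $X\Gamma X'$ is diffuse.
\item[(c)] If $X\in\mathcal A$, then $\Gamma_1X\Gamma_2$ is a finite sum of a bounded deterministic local matrix and terms of the form $\Gamma'X'$ or $X'\Gamma'$, with $\Gamma'$ a chain and $X'\in\mathcal A$.
\end{itemize}
\end{lemma}

\begin{proof}
We prove (a) and (b) together by induction on the length $k$.

(a) The case $k=1$ is trivial. For $k\ge2$, apply \eqref{e:cov} to $\Delta_1$ and the rest of the product. This gives
\[
\EE\Gamma=\sum_{r=2}^k\int_0^1\EE\Bigl[\Bigl(\sum_l\partial_l\Delta_1(\gamma)\,F_r^-(\gamma')\,\partial_l\Delta_r(\gamma')\Bigr)F_r^+(\gamma')\Bigr]dt,
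\]
where $F_r^-:=X_1\Delta_2\cdots X_{r-1}$ and $F_r^+$ is the product of the factors after $\Delta_r$. The matrix $F_r^+$ is bounded. The matrix $F_r^-$ is diffuse, by assumption if $r=2$ and by (b) for shorter chains otherwise.

Let $\mathsf J_r^{ab}$ be the Jacobian of the diagonal of $\Delta_r^{ab}$. It is bounded because $\Delta_r$ is regular. The $(a,d)$ component of the inner sum is
\[
\sum_{b,c}\bigl(\mathsf J_1^{ab}(\gamma)\,\mathsf J_r^{cd}(\gamma')\tp\bigr)\odot F_r^-(\gamma')^{bc},
\]
where $\odot$ is the entrywise product. This is negligible, uniformly in $t$, and (a) follows.

(b) By transposition we may assume that $X$ is diffuse. Put $F:=X\Gamma X'$. By (a), $\EE F$ is negligible, and hence diffuse. For each $r$ write $F=F_r^-\Delta_rF_r^+$, where now $F_r^-:=X\Delta_1\cdots X_{r-1}$ and $F_1^-:=X$. Each $F_r^-$ is diffuse by induction. Let $\Pi_r^\pm$ be the $m\times m$ matrices with entries $\|(F_r^\pm)_{ij}\|_F^2$. The derivative of $\Delta_r$ in a unit direction is local and has Frobenius norm at most $C$. By Cauchy--Schwarz, every entry $f$ of the block $F_{ij}$ therefore satisfies
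\[
|\nabla f|^2\le C\sum_r(\Pi_r^-\Pi_r^+)_{ij}.
\]
The row and column sums of $\Pi_r^+$ are bounded, so $\|\Pi_r^+\|\le C$. By \eqref{e:poinc},
\[
\EE\sum_{i,j}\|(F-\EE F)_{ij}\|_F^4\le C\sum_r\EE\|\Pi_r^-\Pi_r^+\|_F^2\le C\sum_r\EE\|\Pi_r^-\|_F^2=o(m).
\]

(c) We use induction on the total length. Write $\Gamma_1=F^-\Delta$ and $\Gamma_2=\Delta'F^+$, splitting off the last and the first regular factor respectively. By \eqref{e:alg}, $\Gamma_1X^\circ\Gamma_2$ is a chain. Decompose the regular matrix $\Delta X\loc\Delta'$ into its mean $\bar\Delta$ and its centered part. The centered part again yields a chain.

There remains $F^-\bar\Delta F^+$. If both chains have length one, this is $\bar\Delta$. If exactly one has length one, it has the form $\Gamma'X'$ or $X'\Gamma'$. Otherwise it has the form $\Gamma_1'X'\Gamma_2'$ with shorter chains and $X'\in\mathcal A$.
\end{proof}

The next lemma justifies the Gaussian hypothesis of statistical linearization. Its symbols refer to general objects with the stated properties.

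\begin{lemma}\label{l:clt}
Let $M\in\mathcal A$ be symmetric and diffuse. Let $S\succeq0$ be deterministic, bounded and local, and let $Y_i\sim\mathcal N(0,S_i)$. Let $\rho_i:\R^q\to\R^q$ be $C^2$ maps with uniformly bounded first and second derivatives such that
\[
\EE\rho_i(Y_i)=0,\qquad\EE\nabla\rho_i(Y_i)=0.
\]
Put $D:=\diag(\Cov\rho_i(Y_i))$. Let $\xi\sim\mathcal N(0,\Xi)$ with $\Xi\in\mathcal A$, and suppose that $S-(MDM+\Xi)\loc$ is negligible. Let $y^{(0)}\sim\mathcal N(0,S)$ be independent of $\xi$, and define
\[
y^{(k+1)}:=M\rho(y^{(k)})+\xi,\qquad\rho(y):=(\rho_i(y_i))_i.
\]
Then for each fixed $k$:
\begin{itemize}
\item[(a)] $\sum_id_W(y_i^{(k)},Y_i)^2=o(m)$.
\item[(b)] $|\EE\rho(y^{(k)})|^2=o(m)$, and $\Cov(\rho(y^{(k)}))-D$ is negligible. Moreover $\Cov(\rho(y^{(k)}),h)$ is negligible for every $h$ that is jointly Gaussian with $(y^{(0)},\xi)$ and has bounded covariance.
\end{itemize}
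\end{lemma}

\begin{proof}
Write $y^{(0)}=F_0\gamma$, $\xi=F\gamma$ and $h-\EE h=F_h\gamma$ for a standard Gaussian vector $\gamma$. Each $y^{(j)}$ is $C$-Lipschitz in $\gamma$, so $\Delta^{(j)}:=\diag(\nabla\rho_i(y_i^{(j)}))$ is regular. Claim (a) is trivial for $k=0$. Assume (a) for all indices up to $k$. We prove (b) for $k$ and (a) for $k+1$.

By (a), $|\EE\rho(y^{(k)})|^2=o(m)$, and $\EE\Delta^{(j)}$ is negligible for $j\le k$. The Jacobian of $\rho(y^{(k)})$ with respect to $\gamma$ is
\[
\mathsf J=\sum_{j=0}^k\Delta^{(k)}M\Delta^{(k-1)}\cdots M\Delta^{(j)}F_j,\qquad F_j:=F\text{ for }j\ge1.
\]
Centering the regular factors shows that $\mathsf J=\sum_j\Gamma_jF_j$ up to a negligible matrix, where the $\Gamma_j$ are chains. By Lemma~\ref{l:chain}(a), $\Cov(\rho(y^{(k)}),h)=(\EE\mathsf J)F_h\tp$ is negligible.

Fix $t$ and regard all matrices as functions of $(\gamma,\tilde\gamma)$. Each $F_jF_l\tp$ is one of $S$, $\Xi$ and $0$, and so belongs to $\mathcal A$. Lemma~\ref{l:chain}(c) gives, up to a negligible matrix,
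\begin{equation}\label{e:JJ}
\mathsf J(\gamma)\mathsf J(\gamma')\tp=\bar\Delta+\sum\Gamma'X'+\sum X'\Gamma',
\end{equation}
with $\bar\Delta$ deterministic and local. Take expectations, use Lemma~\ref{l:chain}(a), and integrate over $t$ by bounded convergence. By \eqref{e:cov}, $\Cov(\rho(y^{(k)}))^\circ$ is negligible. By (a), so is $\Cov(\rho(y^{(k)}))\loc-D$. This proves (b).

The Jacobian of $y^{(k+1)}$ is $\mathsf J_+:=M\mathsf J+F$. By \eqref{e:JJ} and the expansion of $\mathsf J$, the matrix $\mathsf J_+(\gamma)\mathsf J_+(\gamma')\tp$ is a sum of a deterministic matrix, a negligible matrix, and terms $M\Gamma'X'$ and $X'\Gamma'M$. The latter are diffuse by Lemma~\ref{l:chain}(b), so their local parts are negligible. Hence
\[
\tau_i:=\int_0^1\EE\bigl[(\mathsf J_+(\gamma)\mathsf J_+(\gamma')\tp)_{ii}\bigm|\gamma\bigr]dt
\]
satisfies $\sum_i\EE\|\tau_i-\EE\tau_i\|_F^2=o(m)$. By \eqref{e:cov}, $\EE\tau_i=\Cov(y_i^{(k+1)})$. By (b), $\Cov(y^{(k+1)})-(MDM+\Xi)$ is negligible. Therefore $\sum_i\EE\|\tau_i-S_i\|_F^2=o(m)$.

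Let $a_i:=y_i^{(k+1)}-\EE y_i^{(k+1)}$, take $Y_i$ independent of $\gamma$, and let $\psi$ be smooth with bounded derivatives. Differentiate $\EE\psi(\sqrt\theta\,a_i+\sqrt{1-\theta}\,Y_i)$ in $\theta$. By \eqref{e:cov} and Gaussian integration by parts, the derivative is $\frac12\EE\tr[\nabla^2\psi\,(\tau_i-S_i)]$. Thus
\[
|\EE\psi(a_i)-\EE\psi(Y_i)|\le\tfrac12\sup\|\nabla^2\psi\|_F\ \EE\|\tau_i-S_i\|_F .
\]
The laws of $a_i$ and $Y_i$ have uniformly bounded fourth moments, so they lie in a fixed $d_W$-compact set. On that set, closeness against these test functions implies closeness in $d_W$, uniformly. Hence $\sum_id_W(a_i,Y_i)^2=o(m)$. Finally $|\EE y^{(k+1)}|^2=|M\EE\rho(y^{(k)})|^2=o(m)$, which gives (a) for $k+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

Define $\omega(t)$ as the supremum of the three errors, divided by $m$, over all instances with $\chi+\eta\le t$. It suffices to show that these errors are $o(m)$ along any sequence of instances with $\chi+\eta\to0$. Along such a sequence $M$ is diffuse, by \eqref{e:alg} and because $M\loc$ is negligible.

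Fix $\eps\in(0,1)$ and an integer $\ell\ge2$. We write $\mathcal E$ for any quantity with
\[
\limsup|\mathcal E|\le C(\sqrt\eps+1/\ell),
\]
where $C$ depends only on $N$ and $\kappa$. We shall run $\ell$ steps of an iteration. Its averages will provide both a policy and a lower bound.

\medskip\noindent\emph{Step 1: smoothing.}
Let $\Theta_i:=S_i(S_i+\eps I)^{-1}$ and $Y_i^*:=\Theta_iY_i+Y_i'$, where $Y_i'\sim\mathcal N(0,S_i-\Theta_iS_i\Theta_i)$ is independent of $Y_i$. The pair $(Y_i,Y_i^*)$ is exchangeable and has independent layers. Also $\EE|Y_i-Y_i^*|^2=2\tr(S_i-\Theta_iS_i)\le2q\eps$. For all $y\in\R^q$ put
\[
\varphi_i^\eps(y):=\EE\varphi_i(\Theta_iy+Y_i'),\qquad\rho_i^\eps(y):=\varphi_i^\eps(y)-G_i\Theta_iy.
\]
Then $\mu_{[i]}+\T\varphi_i^\eps(y)\in[-U,U]^N$ for every $y$. Layer $s$ of $\varphi_i^\eps$ depends only on the layers up to $s$, and the layers of $\varphi_i^\eps(Y_i)$ are martingale differences.

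On the range of $S_i$ we have $\|(S_i-\Theta_iS_i\Theta_i)^{-1/2}\Theta_i\|^2\le1/(2\eps)$. Since $\varphi_i$ is bounded, the derivatives of $\varphi_i^\eps$ of each order are bounded in terms of $\eps,N,\kappa$.

Next, $\rho_i^\eps(Y_i)=\EE[\rho_i(Y_i^*)\mid Y_i]$ has mean zero, and $\EE[\rho_i^\eps(Y_i)Y_i\tp]=\EE[\rho_i(Y_i^*)Y_i^{*\top}]\Theta_i=0$. Since $\rho_i^\eps$ is constant along $\ker S_i$, integration by parts gives $\EE\nabla\rho_i^\eps(Y_i)=0$. By Jensen's inequality and Lemma~\ref{l:one}(b), the layered matrix $D_i^\eps:=\Cov\rho_i^\eps(Y_i)$ satisfies $D_i^\eps\preceq D_i$, and
\begin{equation}\label{e:smooth}
\EE|\varphi_i^\eps(Y_i)-\varphi_i(Y_i)|^2+\EE|(I-\Theta_i)Y_i|^2+\tr(D_i-D_i^\eps)\le C(N,\kappa)\,\eps.
\end{equation}
For the last term we used $\tr(D_i-D_i^\eps)\le\EE|\rho_i(Y_i^*)-\rho_i(Y_i)|^2$.

\medskip\noindent\emph{Step 2: the iteration.}
Let $y^{(0)}\sim\mathcal N(0,S)$, $\zeta\sim\mathcal N(0,D-D^\eps)$ and the plant noise be independent. Define
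\[
r^{(k)}:=\rho^\eps(y^{(k)})+\zeta,\qquad y^{(k+1)}:=Mr^{(k)}-Zg,\qquad v^{(k)}:=Z\tp r^{(k)}-Pg.
\]
Lemma~\ref{l:clt} applies with the maps $\rho_i^\eps$ and $\xi=M\zeta-Zg$, because $MD^\eps M+\Cov\xi=MDM+Z\Omega Z\tp$ and $\eta\to0$. By \eqref{e:loop} and \eqref{e:loopsol},
\begin{equation}\label{e:vk}
v^{(k)}=Gy^{(k+1)}+r^{(k)},\qquad Hv^{(k)}+g=Kv^{(k)}-y^{(k+1)}.
\end{equation}

By Lemma~\ref{l:clt}(b), all means are $o(\sqrt m)$, and up to negligible matrices $\Cov(r^{(k)})=D$ and $\Cov(r^{(k)},g)=0$. In the same sense $\Cov(y^{(k+1)})\loc=S$ and $\Cov(y^{(k+1)},r^{(k)})\loc=M\loc D=0$. So the local parts of $\Cov(v^{(k)})$ and $\Cov(v^{(k)},y^{(k+1)})$ are $\diag(\Lambda_{1,i})$ and $\diag(\Lambda_{2,i})$, again up to negligible matrices. Put
\[
e:=\frac1m\sum_i\tr(K_i\Lambda_{1,i}-\Lambda_{2,i}),\qquad\widehat\Phi:=me-\tr(P\Omega).
\]
Using \eqref{e:vk} and $\Phi(v)/m=\langle Hv+g,v\rangle_m+\langle g,v\rangle_m$, we obtain
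\begin{equation}\label{e:energy}
\langle Hv^{(k)}+g,v^{(k)}\rangle_m=e+o(1),\qquad\Phi(v^{(k)})=\widehat\Phi+o(m).
\end{equation}

Now let $f^{(k)}:=\varphi^\eps(y^{(k)})$ and $p^{(k)}:=Kf^{(k)}-y^{(k)}$. By \eqref{e:vk},
\begin{equation}\label{e:tele}
\begin{aligned}
v^{(k)}-f^{(k)}&=G(y^{(k+1)}-y^{(k)})+\bigl[G(I-\Theta)y^{(k)}+\zeta\bigr],\\
Hv^{(k)}+g-p^{(k)}&=K(v^{(k)}-f^{(k)})-(y^{(k+1)}-y^{(k)}).
\end{aligned}
\end{equation}
By \eqref{e:smooth} and Lemma~\ref{l:clt}(a), the bracket has $\|\cdot\|_m$-norm $\mathcal E$, and $\limsup\|y^{(k)}\|_m^2\le q\bar\sigma$. Let a bar denote the average over $k=0,\dots,\ell-1$. The differences telescope, so
\begin{equation}\label{e:avg}
\|\bar v-\bar f\|_m=\mathcal E,\qquad\|H\bar v+g-\bar p\|_m=\mathcal E.
\end{equation}

\medskip\noindent\emph{Step 3: causality.}
Let $\mathcal G_s$ be generated by $\mathcal F_s$ and by layers $1,\dots,s$ of $y^{(0)}$ and $\zeta$. All matrices in the iteration are layered, so layer $s$ of $y^{(k)}$ and of $f^{(k)}$ is $\mathcal G_s$-measurable. We claim that its conditional mean given $\mathcal G_{s-1}$ is $o(1)$ in $\|\cdot\|_m$.

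Resample layers $s,\dots,N-1$ of $(y^{(0)},\zeta,g)$ independently, and let $\hat y^{(k)}$ be the resulting iterates. Obtain $\hat Y_i$ from $Y_i$ in the same way. The pair $(y^{(k)},\hat y^{(k)})$ follows an iteration with block size $2q$, matrix $M\oplus M$ and maps $\rho_i^\eps\oplus\rho_i^\eps$. Each of its three covariances $S$, $\Xi$, $D^\eps$ is obtained from the original one by
\[
X\mapsto\begin{bmatrix}X&X\Pi\\X\Pi&X\end{bmatrix},
\]
where $\Pi$ projects onto the layers before $s$. For $D^\eps$ this uses the martingale property from Step~1. Since $\Pi$ is local and commutes with layered matrices, Lemma~\ref{l:clt} applies to the pair. If $\psi_i$ is layer $s$ of $\varphi_i^\eps$ or of the identity map, we obtain
\[
\sum_i\EE\bigl|\EE[\psi_i(y_i^{(k)})\mid\mathcal G_{s-1}]\bigr|^2=\sum_i\EE\bigl[\psi_i(y_i^{(k)})\tp\psi_i(\hat y_i^{(k)})\bigr]=\sum_i\EE\bigl[\psi_i(Y_i)\tp\psi_i(\hat Y_i)\bigr]+o(m).
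\]
The last sum is zero, which proves the claim. Thus $f^{(k)}$ and $p^{(k)}$ are within $o(1)$ of vectors whose layers are exact martingale differences for $(\mathcal G_s)$.

\medskip\noindent\emph{Step 4: upper bound.}
The process $\mu+\T\bar f$, with $\T$ applied to each actuator, is adapted to $(\mathcal G_s)$ and obeys the input bounds. By Step~3 its mean is within $o(1)$ of $\mu$.

We correct the mean coordinate by coordinate. Suppose that $a\in[-U,U]$ is random and $\EE a<b\le U$. For a suitable $\theta\in[0,1]$, the variable $a':=a+\theta(U-a)$ has mean $b$, and $\EE|a'-a|^2\le2U(b-\EE a)$. The case $b<\EE a$ is symmetric.

This yields a $(\mathcal G_s)$-adapted process $u'$ that obeys the bounds, has mean exactly $\mu$, and has revisions within $o(1)$ of $\bar f$. Formula \eqref{e:split} also holds for this filtration. By \eqref{e:avg}, convexity of $\Phi$ and \eqref{e:energy},
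\[
J(x,u')=c_0(x,\mu)+c_w+\Phi(\bar v)+m\mathcal E\le\widehat V+m\mathcal E.
\]
Average $u'$ over $(y^{(0)},\zeta)$. By Jensen's inequality we obtain an admissible policy $u$ with
\begin{equation}\label{e:upper}
\EE u=\mu,\qquad V(x)\le J(x,u)\le\widehat V+m\mathcal E.
\end{equation}

\medskip\noindent\emph{Step 5: lower bound.}
Let $\nu$ and $\delta^*$ be the plan and the revisions of $u^*$, and put
\[
\mathcal D:=\|\nu-\mu\|_m^2+\frac1\ell\sum_{k<\ell}\|\delta^*-v^{(k)}\|_m^2.
\]
Expand $c_0(x,\cdot)$ around $\mu$ and $\Phi$ around each $v^{(k)}$, and average over $k$. By Assumption~\ref{a:cond}, \eqref{e:energy} and \eqref{e:avg},
\begin{equation}\label{e:low1}
\frac{V(x)-\widehat V}{m}\ge\kappa^{-1}\mathcal D+2\bigl(\langle\lambda,\nu-\mu\rangle_m+\langle\bar p,\delta^*\rangle_m-e\bigr)+\mathcal E.
\end{equation}

The revisions of $u^*$ are the same for $(\mathcal G_s)$ as for $(\mathcal F_s)$. Step~3 therefore gives $\langle p^{(k)},\delta^*\rangle_m=\langle\T p^{(k)},u^*-\mu\rangle_m+o(1)$. Define
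\[
h_i(p):=\min_{v\in[-U,U]^N}(\lambda_{[i]}+\T p)\tp(v-\mu_{[i]}).
\]
Its Lipschitz constant depends only on $N$ and $U$, however large $\lambda$ is. Since $u^*$ obeys the bounds, Lemma~\ref{l:clt}(a) and \eqref{e:smooth} give
\[
\langle\lambda,\nu-\mu\rangle_m+\langle p^{(k)},\delta^*\rangle_m\ge\frac1m\sum_i\EE h_i(p_i^{(k)})+o(1)=\frac1m\sum_i\EE h_i\bigl(K_i\varphi_i(Y_i)-Y_i\bigr)+\mathcal E.
\]
By Lemma~\ref{l:one}(a), the $i$th term in the last sum is $\EE[\pi\tp(\upsilon_i-\mu_{[i]})]=\tr(K_i\Lambda_{1,i}-\Lambda_{2,i})$. So the right side is $e+\mathcal E$, and \eqref{e:low1} becomes
\begin{equation}\label{e:lower}
V(x)\ge\widehat V+m\kappa^{-1}\mathcal D+m\mathcal E.
\end{equation}
Since $\eps$ and $\ell$ are arbitrary, \eqref{e:upper} and \eqref{e:lower} prove (i) and (ii).

\medskip\noindent\emph{Step 6: the optimal inputs.}
The same two inequalities give $\mathcal D=\mathcal E$. Hence there is $k\in\{1,\dots,\ell-1\}$ with $\|\delta^*-v^{(k)}\|_m^2+\|\delta^*-v^{(k-1)}\|_m^2=\mathcal E$. By \eqref{e:vk},
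\[
y^{(k+1)}-y^{(k)}=(K-H)(v^{(k)}-v^{(k-1)}).
\]
So \eqref{e:tele} gives $\|\delta^*-f^{(k)}\|_m^2=\mathcal E$, and hence $\|u^*-\mu-\T f^{(k)}\|_m^2=\mathcal E$. Lemma~\ref{l:clt}(a) and \eqref{e:smooth} now yield $\frac1m\sum_id_W(u^*_{[i]},\upsilon_i)^2=\mathcal E$. This proves (iii).\qed

\subsection{Examples}\label{s:ex}

We give two classes of systems with small coherence, and then a penalty in closed form.

\begin{proposition}\label{p:ex}
Fix $N$ and $\kappa_0$. Suppose that $U$ and the norms of $A,Q_t,R_t,R_t^{-1},\Sigma$ are at most $\kappa_0$.
\begin{itemize}
\item[(a)] \emph{Deterministic networks.} Let each vertex of a graph carry one actuator and a group of states, and let $\|B\|\le\kappa_0$. In $A,B,Q_t,R_t,\Sigma$, let the block between two distinct vertices have norm at most $\kappa_0/\sqrt d$ if they are adjacent, and vanish otherwise. Suppose the graph is a $d$-dimensional hypercube or discrete torus, or that it has degree at most $d$ and girth tending to infinity with $d$. Then $\chi\to0$ as $d\to\infty$.
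\item[(b)] \emph{Random input matrices.} Let the $R_t$ be diagonal and $n\le\kappa_0m$. Let $B_{ij}=m^{-1/2}\psi_{ij}(\gamma_{ij})$, where the $\gamma_{ij}$ are independent standard Gaussians and the $\psi_{ij}$ are odd and $\kappa_0$-Lipschitz. Let all other data be deterministic. Then $\chi\to0$ in probability as $m\to\infty$.
\end{itemize}
Assumption~\ref{a:cond} holds with $\kappa=\kappa(N,\kappa_0)$ in (a), and with probability tending to one in (b).
\end{proposition}

\begin{proof}
The last assertion follows from $H_s\succeq\kappa_0^{-1}I$ and the norm bounds. In (b), the usual net argument gives $\|B\|\le C_0(\kappa_0)$ with probability tending to one. It suffices to treat each fixed $k$ in Definition~\ref{d:coh}.

(a) An entry $(X_1\cdots X_k)_{ij}$ is a sum over walks of bounded length from $i$ to $j$. A walk with $l$ moves between distinct vertices has weight at most $Cd^{-l/2}$. We show that for $i\ne j$ there are at most $Cd^{(l-1)/2}$ such walks.

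On a hypercube or torus, at least one move uses a coordinate in which $i$ and $j$ differ. A coordinate in which they agree is used at least twice or not at all. So at most $(l-1)/2$ coordinates can be chosen freely.

On a graph of large girth the walk stays in a tree. There is only one move towards $j$ from each vertex, and at most $(l-1)/2$ moves lead away from $j$.

In both cases the off-diagonal entries are $O(d^{-1/2})$.

(b) Replace $B$ by its Frobenius projection onto $\{\|B\|\le C_0\}$. This map is $1$-Lipschitz and commutes with sign changes of columns. Fix the types of the $k$ factors and the values of the diagonal ones. The product $X$ is then $Cm^{-1/2}$-Lipschitz in $\gamma$, in Frobenius norm.

Changing the sign of column $i$ of $B$ preserves its law and changes the sign of $X_{ij}$ for $j\ne i$. Hence $\EE X_{ij}=0$, and \eqref{e:poinc} gives $\EE X_{ij}^4\le Cm^{-2}$. Thus $F:=\frac1m\sum_{i\ne j}X_{ij}^4$ has mean $O(1/m)$. As $\|X\|\le1$, the gradient of $F$ in $X$ has Frobenius norm at most $4m^{-1/2}$. So $F$ is $C/m$-Lipschitz in $\gamma$, and $\mathbb P(F>\eps)\le e^{-\eps^2m^2/C}$ for large $m$.

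Finally, $F$ is $C$-Lipschitz in the diagonal factors, in operator norm, and these have an $\eps$-net of size $(3/\eps)^{km}$. A union bound completes the proof.
\end{proof}

Part (b) includes Gaussian and centered uniform entries with any bounded variance profile. Since Theorem~\ref{t:main} is uniform in $x$, the state may depend on $B$, as it does in closed loop.

\begin{example}\label{x:two}
Let $N=2$, so that $K$ and $S$ are scalars, and suppose $S>0$. The penalty depends only on the planned second input $\nu$. Let $\sat$ denote projection onto $[-U,U]$. For $|\nu|<U$, the optimality condition gives $\upsilon_1=\sat(\alpha+Y/K)$, where $\alpha$ solves $\EE\sat(\alpha+Y/K)=\nu$. Moreover
\[
\beta'(\nu)=2K(\alpha-\nu),\qquad G=K^{-1}\,\mathbb P(|\alpha+Y/K|<U).
\]
The slope of $\beta$ tends to $\pm\infty$ as $\nu\to\pm U$. The plan therefore keeps the future input strictly inside its bounds, reserving authority for the noise.
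\end{example}

\section{Stability and Performance Analysis}\label{s:stab}

In this section $Q_t=Q$ and $R_t=R$ for $t<N$, $Q_N=0$, and $N\ge2$. We assume uniform Schur stability and bounded data:
\begin{equation}\label{e:schur}
\|A^t\|\le\kappa_0\varrho^t\quad(t\ge0),\qquad U,\|B\|,\|Q\|,\|R\|,\|R^{-1}\|,\|\Sigma\|\le\kappa_0,
\end{equation}
with $\varrho<1$. Constants $C$ now depend only on $\kappa_0$ and $\varrho$. Assumption~\ref{a:cond} holds with $\kappa$ independent of $N$. We write $J_N,V_N,\chi_N,\omega_N$ to show the horizon, and we take $\omega_N$ valid for all horizons up to $N$.

Let $\mathsf c(x,u):=x\tp Qx+u\tp Ru$. The average cost of an infinite-horizon policy is $\bar J:=\limsup_{T}\frac1T\sum_{t<T}\EE\mathsf c(x_t,u_t)$. Let $\bar J^*$ be its infimum over all admissible policies.

For any admissible input process $u$, the variation of constants formula and \eqref{e:split} give
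\begin{equation}\label{e:basic}
\EE|x_t|^2\le C(\varrho^{2t}|x_0|^2+n+m),\qquad|J_N(x,u)-J_N(0,u)|\le C(|x|^2+m).
\end{equation}
Thus both implementations below have bounded variance, for the same reason as in~\cite{HCL}. The new point is their performance.

\subsection{MPC Case}
At each step, take the linearization of Proposition~\ref{p:exist} at the current state and apply the first move $\mu_0$ of \eqref{e:mpc}. By Theorem~\ref{t:main}(ii), for every $x$,
\begin{equation}\label{e:bell}
\mathsf c(x,\mu_0)+\EE V_{N-1}(Ax+B\mu_0+w_0)\le V_N(x)+m\,\omega_N(\chi_N).
\end{equation}

\begin{proposition}
For Gaussian noise and under \eqref{e:schur}, $\bar J^{\rm MPC}\le\bar J^*+m\,\omega_N(\chi_N)+C(n+m)/\sqrt N$.
\end{proposition}

\begin{proof}
Put $F:=V_N-V_{N-1}$. For two states $x,x'$ let $b:=n+m+|x|^2+|x'|^2$. We first show that
\begin{equation}\label{e:flat}
F(x)\le F(x')+Cb/\sqrt N.
\end{equation}
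Let $u$ be optimal from $x$ over $N-1$ steps, extended by $u_{N-1}=0$. Let $u'$ be optimal from $x'$ over $N$ steps, with the same noise. By \eqref{e:basic},
\[
J_N(x',u)\le J_{N-1}(x,u)+Cb\le J_{N-1}(x,u')+Cb\le J_N(x',u')+Cb.
\]
Strong convexity gives $\sum_{t<N}\EE|u_t-u_t'|^2\le Cb$. By \eqref{e:schur}, also $\sum_{t<N}\EE|x_t-x_t'|^2\le Cb$. So $\EE|x_\tau-x_\tau'|^2\le Cb/N$ for some $\tau<N$.

Exchange the two input sequences from time $\tau$ on. This gives a policy from $x$ over $N$ steps and a policy from $x'$ over $N-1$ steps. Their later states differ from the exchanged original ones by $\pm A^{t-\tau}(x_\tau-x_\tau')$. Hence the sum of the two costs changes by at most $Cb/\sqrt N$, which proves \eqref{e:flat}.

Summing \eqref{e:bell} along the MPC trajectory gives
\[
\sum_{t<T}\EE\mathsf c(x_t,u_t)\le\sum_{t<T}\EE F(x_t)+Tm\,\omega_N(\chi_N)+O(1)\qquad(T\to\infty).
\]
For any other admissible policy, Bellman's inequality gives $\sum_{t<T}\EE\mathsf c(x_t',u_t')\ge\sum_{t<T}\EE F(x_t')-O(1)$. Compare the two using \eqref{e:flat} and \eqref{e:basic}, and divide by $T$.
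\end{proof}

\subsection{RHC Case}
Divide time into blocks of $N$ steps and use the same $N$-stage policy in each block. At step $t=0,\dots,N-1$ of a block, this policy applies the first move of the design above with horizon $N-t$.

\begin{proposition}
For Gaussian noise and under \eqref{e:schur}, $\bar J^{\rm RHC}\le\bar J^*+m\,\omega_N(\chi_N)+C(n+m)/N$.
\end{proposition}

\begin{proof}
Shortening the horizon removes layers from $H$ and $\Omega$, so it does not increase the coherence. Sum \eqref{e:bell} over the horizons $N,\dots,1$. A block that starts at $x$ then costs at most $V_N(x)+Nm\,\omega_N(\chi_N)$. Under any admissible policy, a block that starts at $x'$ costs at least $V_N(x')$. By \eqref{e:basic}, $V_N(x)-V_N(x')\le C(|x|^2+|x'|^2+m)$. Average over the blocks and use \eqref{e:basic} again.
\end{proof}

\section{Numerical Example}\label{s:num}

Let $n=m=2^d$. Define the signed adjacency matrix of the hypercube used by Huang~\cite{Huang},
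\[
E_1:=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad E_{j+1}:=\begin{bmatrix}E_j&I\\I&-E_j\end{bmatrix},
\]
and put $E:=E_d/\sqrt d$. Then $E$ is symmetric, has zero diagonal, and satisfies $E^2=I$. Take $N=2$, $x=0$, $U=1$, and
\[
A=I,\quad B=(I+E)/\sqrt2,\quad Q_0=Q_1=0,\quad Q_2=R_0=R_1=I,\quad\Sigma=\sigma^2I.
\]
Here $H=2I+E$, $\Omega=\sigma^2(I+E)$ and $c_w=2\sigma^2m$. Proposition~\ref{p:ex}(a) applies.

We look for a solution of \eqref{e:sc} that is the same for all actuators. By symmetry $\mu=0$. If $K=2-a$ and $G=a/(1-a^2)$, then $Z=I-aE$ and $M=-(1-a^2)E$, so $M_{ii}=0$. By Example~\ref{x:two}, the remaining equations are
\[
KG=\mathbb P(|Y|<K),\qquad D=\EE\sat(Y/K)^2-G^2S,\qquad S=(1-a^2)^2D+(1-a)^2\sigma^2,
\]
with $Y\sim\mathcal N(0,S)$. Choose $\sigma$ so that $a=1/4$. This gives
\[
K=\tfrac74,\quad G=\tfrac4{15},\quad S\approx7.892,\quad\Lambda_1\approx0.681,\quad\Lambda_2\approx2.105,\quad D\approx0.120,\quad\sigma^2\approx13.84.
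\]
By Theorem~\ref{t:main}, the saving per actuator of the optimal policy over the zero input satisfies
\[
\lim_{d\to\infty}\frac{c_w-V(0)}m=\Lambda_2-K\Lambda_1+G(1-a)\sigma^2\approx3.68.
\]
Without input bounds the saving is $\sigma^2/3\approx4.61$. Discarding the off-diagonal entries of $H$ and $\Omega$ would predict about $4.22$. Thus the couplings affect the limit, although each of them tends to zero.

\section{Conclusions}\label{s:con}

For Gaussian noise and fixed horizon and conditioning, we have characterized the solution of the input-constrained linear-quadratic problem over all causal policies in the limit of vanishing coherence. The optimal cost and the distributions of the individual optimal inputs are given by a self-consistent statistical linearization. A deterministic predictive controller with a separable convex penalty is asymptotically optimal per actuator. For uniformly Schur stable systems and long horizons, its MPC and RHC implementations are near-optimal in average cost. A useful rate in the coherence and a provably convergent method for solving \eqref{e:sc} remain open.

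\end{document}
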